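\documentclass[sigconf,nonacm]{acmart}
\setcopyright{none}
\renewcommand\footnotetextcopyrightpermission[1]{}
\usepackage{amsmath,amsfonts}
\usepackage{enumitem}

\begin{document}

\title{Splitting Accounts: A Short Proof of the Yield-Order
Characterization for Weighted Proper Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A loan can earn interest and lose principal. A lender who can forgo only
so much interest should first decline the loans with the least expected
interest per dollar of expected loss. Tavory, Sheena, Bar, and Zagdansky
prove two theorems about learning this order. A classifier with suitable
labels and weights recovers it, and the labels and weights that always do
so are exactly those given by a nonnegative linear map of the outcomes
with positive determinant.

We give a simpler proof of this characterization. Splitting an account
into pure loss and pure value leaves its totals unchanged. Once a
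companion account is added, a single subtraction shows that the
transformed totals cannot change either, which is linearity. The argument
has no cases and no unknown multipliers, and it exhibits the matrix. We
also prove the first theorem in full. Its known proof is already one
application of a definition, and we do not shorten it.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A screening system sees the covariates $\mathbf X$ of an account and
either passes or blocks it. A passed account produces a value $A\geq0$
and a loss $B\geq0$. When the expected blocked value is capped, the
fractional knapsack rule \cite{dantzig1957} prevents the most loss by
blocking in increasing order of the yield
\begin{equation}
 \Phi(\mathbf x)=
 \frac{E[A\mid\mathbf X=\mathbf x]}{E[B\mid\mathbf X=\mathbf x]}.
 \label{eq:yield}
\end{equation}
A positive numerator over a zero denominator gives $\Phi=+\infty$.

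Tavory et al.\ \cite{tavory2026} learn this order by weighted binary
cross-entropy (W-BCE), which gives each account the label $B/(A+B)$ and
the weight $A+B$. Their paper contains two theorems. The
\emph{consistency theorem} (their Theorem~2.1) says that the optimal score
is $1/(1+\Phi)$ under any strictly proper loss. The \emph{characterization
theorem} (their Theorem~B.1, stated in their main text as Proposition~2.3)
determines every choice of labels and weights that recovers the order.
Consistency and the sufficiency half of the characterization are direct
computations. The substantial step is necessity, where an arbitrary
transformation must be shown to be linear. This is the step we simplify.

The idea is to compare two portfolios. One holds an account with loss $b$
and value $a$. The other holds $b$ units of a pure-loss account and $a$
units of a pure-value account. Adding the same companion to both moves
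their common yield to any prescribed number. The companion cancels when
we subtract their transformed totals. The difference therefore lies on
two distinct lines through the origin, so it is zero.

\paragraph{Contributions.}
This note provides the following.
\begin{enumerate}[nosep,leftmargin=*]
 \item \textbf{Linearity by one subtraction.} We prove the
 characterization at full strength (Theorem~\ref{thm:characterization})
 without using any external result. The linearity step needs only that
 the score is a nonconstant function of the yield
 (Lemma~\ref{lem:splitting}).
 \item \textbf{One argument for the related limitations.} The same step
 rules out unweighted labels and nonlinear weight damping, for which
 \cite{tavory2026} gives separate arguments. It also extends to any
 outcome domain with two nonproportional points.
\end{enumerate}

\paragraph{Paper outline.}
Section~\ref{sec:score} fixes notation and computes the optimal score.
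Section~\ref{sec:characterization} proves the characterization and two
corollaries. Section~\ref{sec:related} compares the proof with earlier
ones and states its limits. Appendix~\ref{app:restricted} treats
restricted domains.

\section{Weighted Score Form}
\label{sec:score}

Every statement below concerns the law of $(B,A)$ at one covariate value.
We therefore write $E$ for expectation under that law and
$\Phi=E[A]/E[B]$ for its yield.

\paragraph{Labels, weights, and sides.}
Outcomes are written with loss first, and the nonzero ones form the cone
$\mathcal Z=[0,\infty)^2\setminus\{(0,0)\}$. A \emph{reduction} assigns to
each outcome in $\mathcal Z$, measurably, a label $Q\in[0,1]$ and a finite
weight $W>0$. The zero outcome has weight zero. The \emph{sides} of the
reduction are
\[
 U=WQ,\qquad V=W(1-Q),
\]
and we regard $F=(U,V)$ as a map from $\mathcal Z$ to $[0,\infty)^2$. For
W-BCE, $(U,V)=(B,A)$ and $F$ is the identity.

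\paragraph{Optimal scores.}
A loss $\ell:\{0,1\}\times[0,1]\to(-\infty,\infty]$ is \emph{strictly
proper} if, for each $q\in[0,1]$, the function
$y\mapsto q\ell(1,y)+(1-q)\ell(0,y)$ has the unique minimizer $y=q$. We
use $0\cdot\infty=0$, so cross-entropy is covered at both endpoints.

\begin{theorem}[Consistency \cite{tavory2026}]
\label{thm:consistency}
Let $\ell$ be strictly proper and let $0<E[W]<\infty$. The risk
$E[W\{Q\ell(1,y)+(1-Q)\ell(0,y)\}]$ has the unique minimizer
$y^*=E[U]/E[W]$ in $[0,1]$. For the W-BCE label and weight,
\[
 y^*=\frac{E[B]}{E[A+B]}=\frac1{1+\Phi},
\]
including the cases $\Phi=0$ and $\Phi=+\infty$.
\end{theorem}

\begin{proof}
The risk is $E[U]\ell(1,y)+E[V]\ell(0,y)$. Divide by $E[W]=E[U]+E[V]$ and
apply the definition of strict properness.
\end{proof}

This is the standard argument, and it is the one in \cite{tavory2026}.
When $E[V]>0$, the odds of the optimal score are $E[U]/E[V]$. It remains
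to decide when these odds order distributions by yield.

\section{Order-Preserving Reductions}
\label{sec:characterization}

Call a distribution \emph{admissible} if it has finite support in
$\mathcal Z$ and both $E[A]$ and $E[B]$ are positive. Each $t>0$ is the
yield of an admissible distribution, namely the point mass at $(1,t)$.

\begin{theorem}[Characterization \cite{tavory2026}]
\label{thm:characterization}
Consider a reduction with $E[V]>0$ under every admissible distribution.
The following are equivalent.
\begin{enumerate}[nosep,leftmargin=*,label=\textup{(\roman*)}]
 \item There is a strictly decreasing $H:(0,\infty)\to\mathbb R$ such that
 $E[U]/E[V]=H(\Phi)$ under every admissible distribution.
 \item On all of $\mathcal Z$,
 \[
  \begin{bmatrix}U\\V\end{bmatrix}=M\begin{bmatrix}B\\A\end{bmatrix},
  \qquad M=\begin{bmatrix}p_1&p_2\\r_1&r_2\end{bmatrix},
 \]
 for a fixed matrix with nonnegative entries and $\det M>0$.
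\end{enumerate}
\end{theorem}

\paragraph{Splitting an account.}
Let $e_1=(1,0)$ be a unit of pure loss and $e_2=(0,1)$ a unit of pure
value. The next lemma shows that these two outcomes determine the
reduction.

\begin{lemma}[Splitting]
\label{lem:splitting}
Let $F=(U,V):\mathcal Z\to\mathbb R^2$ be any map and
$H:(0,\infty)\to\mathbb R$ any nonconstant function. If
$E[U]=H(\Phi)E[V]$ under every admissible distribution, then
\begin{equation}
 F(b,a)=bF(e_1)+aF(e_2)\qquad\text{for all }(b,a)\in\mathcal Z.
 \label{eq:splitting}
\end{equation}
\end{lemma}

\begin{proof}
For $t>0$, let $L_t$ be the line $\{(u,v):u=H(t)v\}$. If a finite
nonnegative combination $\sum_i\lambda_iz_i$ of points of $\mathcal Z$ is
a positive multiple of $(1,t)$, then $\sum_i\lambda_iF(z_i)\in L_t$. This
is the hypothesis for probabilities proportional to the $\lambda_i$.

Fix $z=(b,a)\in\mathcal Z$. For any $t>0$, the companion
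$z'=(a/t,\,tb)\in\mathcal Z$ satisfies
\[
 z+z'=be_1+ae_2+z'=(b+a/t)\,(1,t).
\]
Hence $L_t$ contains both $F(z)+F(z')$ and $bF(e_1)+aF(e_2)+F(z')$, and so
it contains their difference
\[
 F(z)-bF(e_1)-aF(e_2).
\]
This vector does not depend on $t$. Since $H$ is nonconstant, it lies on
two distinct lines through the origin and must be zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:characterization}]
Under (i), Lemma~\ref{lem:splitting} gives $F(z)=Mz$, where $M$ has the
nonnegative columns $F(e_1)$ and $F(e_2)$. In both directions we may thus
assume $F(z)=Mz$ with $M$ nonnegative. Then
\[
 \frac{E[U]}{E[V]}=h(\Phi),\qquad h(t)=\frac{p_1+p_2t}{r_1+r_2t},
\]
where $r_1+r_2t=V(1,t)>0$. Every $t>0$ occurs as a yield, so (i) says that
$h$ is strictly decreasing. By the identity
\begin{equation}
 h(s)-h(t)=\frac{(t-s)\det M}{(r_1+r_2s)(r_1+r_2t)},
 \label{eq:sign}
\end{equation}
this holds exactly when $\det M>0$.
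\end{proof}

The computation of $h$ does not use finite support. A reduction
satisfying (ii) therefore recovers the yield order among all distributions
with finite positive outcome means.

\paragraph{Labels without weights.}
Regression on a single label corresponds to a constant second side, and a
nonzero constant is not linear. This gives Proposition~2.2 of
\cite{tavory2026}, with strict monotonicity relaxed to nonconstancy.

\begin{corollary}[No unweighted label]
\label{cor:label}
No $g:\mathcal Z\to\mathbb R$ and nonconstant $H:(0,\infty)\to\mathbb R$
satisfy $E[g(B,A)]=H(\Phi)$ under every admissible distribution.
\end{corollary}

\begin{proof}
Otherwise Lemma~\ref{lem:splitting} applies to $F=(g,1)$. The second
coordinate of Eq.~\eqref{eq:splitting} at $(1,1)$ reads $1=2$.
\end{proof}

\paragraph{Damped weights.}
Capping or compressing large weights also conflicts with splitting.

\begin{corollary}[No nonlinear damping]
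\label{cor:damping}
Let $g:(0,\infty)\to(0,\infty)$. The reduction with label $B/(A+B)$ and
weight $g(A+B)$ satisfies condition \textup{(i)} if and only if
$g(w)=wg(1)$ for all $w>0$.
\end{corollary}

\begin{proof}
Here $U(w,0)=g(w)$, so under (i), Eq.~\eqref{eq:splitting} gives
$g(w)=wg(1)$. Conversely, such a weight gives $E[U]/E[V]=1/\Phi$.
\end{proof}

\section{Related Work, Limitations, and Conclusion}
\label{sec:related}

\paragraph{Related work.}
Both theorems are taken from Tavory et al.\ \cite{tavory2026}.
Theorem~\ref{thm:consistency} belongs to the theory of proper losses
\cite{savage1971,reid2010}. Gneiting describes in general how outcome
weights change the target of a score, and how they turn a mean into a
ratio of means \cite{gneiting2011}. Replacing a soft-labeled example by
two weighted hard-labeled examples is folklore.

The principle behind Theorem~\ref{thm:characterization} is also classical:
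the order induced by a ratio of linear functionals determines the pair up
to a linear change. Versions appear in the equality problem for
Bajraktarevi\'c means \cite{aczel1963}, in Bolker's work on quotients of
measures \cite{bolker1966}, and in Chew's weighted utility
\cite{chew1983}. Our claim concerns the proof.

\paragraph{Comparison of proofs.}
The necessity proof in \cite{tavory2026} fixes $t$ and sorts outcomes by
the sign of $A-tB$. For each pair with opposite signs, it finds the mixture
of yield $t$ and deduces that the quotient $(U-H(t)V)/(A-tB)$ agrees at the
two points. It concludes that the quotient is an unknown constant $c_t$,
treats the outcomes with $A=tB$ separately, and solves the resulting
equations at two values of $t$ for $U$ and $V$. The proportionality step is
a form of Osband's principle for identification functions
\cite{dimitriadis2022}. We keep from that proof the use of the relation
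$u=H(t)v$ at two yields. The sign cases, the quotients, the constants
$c_t$, and the exceptional outcomes all disappear. The entries of $M$ are
nonnegative because they are values of $F$.

P\'ales and Pasteczka prove an equality theorem for generalized
Bajraktarevi\'c means in any dimension, for generators that take at most
one value on each ray \cite[Theorem~6.1]{pales2020}. Two of our ingredients
have counterparts there. They append an auxiliary point to a weighted list
(their Corollary~4.6), and they transfer linear relations from one
generator to the other. Their route introduces an aggregate weight,
establishes a delegation property and a cancellation property, and shows
that equal means have equal aggregate weights before transferring the
relations. In Lemma~\ref{lem:splitting}, the companion prescribes the
yield, and one subtraction replaces these intermediate results.

\paragraph{Scope of the simplification.}
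We do not improve on the known proof of Theorem~\ref{thm:consistency}. For
Bernoulli $B$ and $A=1-B$, that theorem is the definition of strict
properness, and the general case adds only a normalization. The gain is in
Theorem~\ref{thm:characterization}. Our proof uses distributions on at
most three points, whereas \cite{tavory2026} uses two. The theorem's
hypothesis covers both.

\paragraph{Scope of the guarantees.}
The results describe population optima that are correct for all admissible
distributions. A nonlinear reduction can still rank one particular
population correctly, or perform better on a finite sample. The fairness
analysis and experiments of \cite{tavory2026} are outside this note.

\paragraph{Conclusion.}
A reduction that always recovers the yield order must give the same
totals when an account is split into pure loss and pure value. That
identity is linearity, and the sign of one determinant fixes the direction
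of the order.

\section*{Ethical Considerations}

This note uses no data. Its results identify which training targets
reproduce the yield order, and they do not say whether blocking by that
order is fair to those affected.

\appendix

\section{Restricted Outcome Domains}
\label{app:restricted}

In many applications an account realizes value or loss but never both, so
the companion in Lemma~\ref{lem:splitting} is one of few available
outcomes, and on other domains it may be missing altogether. Tavory et al.\
caution that their characterization may fail on a restricted support. The
subtraction argument shows which part survives.

\begin{proposition}[Linearity on a restricted domain]
\label{prop:restricted}
Let $S\subseteq\mathcal Z$ contain points $z_1,z_2$ with value-per-loss
ratios $0\leq t_1<t_2\leq\infty$. Suppose that $F=(U,V):S\to\mathbb R^2$
satisfies $E[U]=H(\Phi)E[V]$ under every admissible distribution on $S$,
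where the real function $H$ is nonconstant on $(t_1,t_2)$. Then
$F(z)=Mz$ on $S$ for a unique real matrix $M$.
\end{proposition}

\begin{proof}
The points $z_1,z_2$ form a basis of $\mathbb R^2$. Write $z\in S$ as
$\alpha z_1+\beta z_2$. For $t\in(t_1,t_2)$, we have
$(1,t)=c_1z_1+c_2z_2$ with $c_1,c_2>0$. For large $N$, both sides of
\[
 z+(Nc_1-\alpha)z_1+(Nc_2-\beta)z_2=Nc_1z_1+Nc_2z_2
\]
are nonnegative combinations equal to $N(1,t)$. The corresponding
combinations of values of $F$ lie on $L_t=\{(u,v):u=H(t)v\}$, and so does
their difference $F(z)-\alpha F(z_1)-\beta F(z_2)$. Two distinct lines
$L_t$ force this vector to vanish. Thus $F(z)=Mz$ for the unique $M$ with
$Mz_1=F(z_1)$ and $Mz_2=F(z_2)$.
\end{proof}

If $E[V]>0$ under these distributions, then $r_1+r_2\Phi=E[V]/E[B]>0$.
Equation~\eqref{eq:sign} then shows that $H$ is strictly decreasing on the
attainable yields exactly when $\det M>0$. Only nonnegativity of $M$ can
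be lost. It holds whenever $F$ is nonnegative and $S$ meets both axes,
which covers disjoint value and loss. It fails on
$S=\{(b,a)\in\mathcal Z:a\leq b\}$ for $F(b,a)=(b-a,a)$, a reduction with
the strictly decreasing odds $1/\Phi-1$.

\end{document}
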